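# Tinker: A Single-Run Learning Rate Tuner for Every Online Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

Mechanic tunes a learning rate by rescaling the iterates of a black-box base optimizer. It is meant for any base, but its analysis relies on the base projecting onto a ball. We determine what such a wrapper can achieve in stochastic convex optimization when the base is an arbitrary algorithm with a regret bound. If the right scale is known to within a factor $\rho$, the price of tuning in one run is $2^{\sqrt{2\log_2\log_2\rho}}$, up to powers of $\log\log\rho$. Our tuner attains this price from one scalar per step, without restarts, projections or knowledge of the geometry. The lower bound holds even for wrappers that inspect the full gradients. Dividing the loss by a fixed constant lowers the price to a power of $\log\log\rho$ for every base. These guarantees cannot come from a regret bound for the wrapper: against adversarial gradients the price is of order $\rho$, the same as not tuning at all.

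## 1 Introduction

Training a model usually means minimizing a function $F$ from noisy gradients, using a learning rate whose best value is unknown. Cutkosky, Defazio and Mehta [1] proposed to find this value during training with a *wrapper* called Mechanic. With the starting point placed at the origin, a wrapper runs one copy of an algorithm BASE and repeats the following for up to $T$ rounds:

1. Read the iterate $\Delta_t\in\mathbb R^d$ of BASE.
2. Choose a scalar $s_t$ and set $x_t=s_t\Delta_t$.
3. Obtain a stochastic gradient $g_t$ of $F$ at $x_t$.
4. Pass $g_t$ to BASE.

It then returns a linear combination $\hat x$ of the iterates. The internal state of BASE is never inspected, copied or reset.

The attraction of this design is that one wrapper could serve every optimizer. The experiments in [1] support that hope. The theory, which comes from a reduction of Cutkosky and Orabona [2], recovers the tuned rate only when the iterates $\Delta_t$ are suitably bounded. It leaves open whether one run can tune an arbitrary base, and at what cost.

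We answer both questions for convex $F$ and every base with a regret bound. Suppose that the right scale lies in $[s_{\min},\rho s_{\min}]$. Call the ratio between the wrapper's guarantee and that of the tuned base the *price* of tuning. At a fixed small failure probability, the prices are as follows.

| Setting | Price | Source |
|---|---|---|
| Every base | $2^{\sqrt{2\log_2\log_2\rho}}\,(\log\log\rho)^{\pm O(1)}$ | Theorems 1 and 2 |
| Every base, with the loss divided by a constant | $(\log\log\rho)^{\Theta(1)}$ | Corollary 1 and [10] |
| Every base, adversarial regret | $\Theta(\rho)$ | Theorem 3 |

The first price grows more slowly than every positive power of $\log\rho$. The second also holds with unmodified gradients for SGD and for scale-free bases.

Earlier tuning methods use more knowledge of the base or more runs of it. Black-box reductions [2, 3] constrain the base using a known norm, and may replace its gradients by surrogates. Parameter-free online learners [4, 5, 6] and distance estimators [7, 8] run once, but use particular updates and pay a power of $\log\rho$ in their finite-time bounds. Grid search is generic and now well understood [11, 12, 13], but needs about $\log\rho$ runs.

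The closest work is that of Carmon and Hinder [9], who obtained a doubly logarithmic price by restarting SGD and bisecting on a certificate specific to it. They later showed that every stochastic first-order method pays $\Omega(\sqrt{\log\log\rho})$ [10]. For SGD, their upper bound has a smaller exponent than ours and a better dependence on the failure probability. Our results remove both the restarts and the restriction to SGD. To our knowledge, no restart-free method was known to beat every power of $\log\rho$, even for SGD.

Our test for a wrong scale is a black-box relative of the certificates in [7, 9]. Our search combines the egg-dropping puzzle [14] with backtracking, a standard device in noisy search [15].

## 2 Background: Regret and Scale

Let $F:\mathbb R^d\to\mathbb R$ be convex with a minimizer $x_\star$. Write $\mathbb E_t$ for expectation given the first $t$ rounds. The gradients satisfy $\mathbb E_{t-1}[g_t]\in\partial F(x_t)$ and lie in a compact convex set $\mathcal G=-\mathcal G$. Our tuner will not know $\mathcal G$.

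The base starts at $\Delta_1=0$ and computes $\Delta_t$ from $g_1,\dots,g_{t-1}$. Its regret is
$$R_t(w)=\sum_{i\le t}\langle g_i,\Delta_i-w\rangle .$$

### 2.1 The Tuned Benchmark

Fix a number $b>0$, known to the wrapper. Call a scale $s_\star>0$ *valid* if
$$R_t(\pm x_\star/s_\star)\le b\qquad\text{for all }t\le T\text{ and all gradient sequences in }\mathcal G .$$
A run with $s_t=s_\star$ then has $\sum_t\langle g_t,x_t-x_\star\rangle\le s_\star b$. Its average iterate has expected error at most $s_\star b/T$. With probability $1-\delta$, the error is therefore at most
$$\varepsilon_\star=\frac{s_\star b}{\delta T}.$$
This is our benchmark.

The definition captures tuning of a general regret bound. Suppose $R_t(w)\le B(w)$ with $B$ convex and even, and take $b=2B(0)$. At scale $s$, the resulting guarantee is $sB(x_\star/s)/T$. By convexity, $s_\star=sB(x_\star/s)/B(0)$ is valid, and it satisfies $s_\star b=2sB(x_\star/s)$. So the best valid scale is within a factor two of the best tuning of $B$.

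For example, let $\mathcal G$ be the Euclidean ball of radius $G$, let $b=G\sqrt T$, and use unprojected SGD, $\Delta_{t+1}=\Delta_t-g_t/b$. Then $R_t(w)\le\frac b2(1+\|w\|^2)$. Every $s_\star\ge\|x_\star\|$ is valid, and we recover the usual rate $G\|x_\star\|/\sqrt T$.

### 2.2 The Wealth of the Base

As in [1], the feedback to the tuner is $h_t=\langle g_t,\Delta_t\rangle$. The analysis there pays an additional $\tilde O\big(s_\star\sqrt{\sum_t h_t^2}\big)$ in regret. A regret bound for the base does not make this term small. Even for SGD, a constant gradient of norm $G$ makes $\sqrt{\sum_t h_t^2}$ of order $b\sqrt T$.

We use the running sum of the $h_t$ instead. For a valid $s_\star$, define
$$Y_t=2b-\sum_{i\le t}h_i,\qquad Q_t=-\sum_{i\le t}\langle g_i,x_\star/s_\star\rangle .$$
In the language of coin betting [5], $Y_t$ is the *wealth* of the base. The tuner observes $Y_t$ but not $Q_t$.

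We say that the base has *leverage* $\kappa\in(0,1]$ if $Y_t\le(1+\kappa)Y_{t-1}$ on all gradient sequences in $\mathcal G$.

**Lemma 1.** *We always have $Y_t\ge b+|Q_t|$. If $g_t\in\kappa\mathcal G$, then $Y_t\le(1+\kappa)Y_{t-1}$. In particular, every base with a valid scale has leverage $1$.*

*Proof.* The first claim restates $R_t(\pm x_\star/s_\star)=2b-Y_t\pm Q_t\le b$. For the second, replace $g_t$ by $-g_t/\kappa\in\mathcal G$. This leaves $\Delta_t$ unchanged, so the first claim gives $Y_{t-1}+h_t/\kappa\ge b$. Hence $-h_t\le\kappa Y_{t-1}$. ∎

The leverage can be much smaller than $1$. For SGD,
$$Y_t=2b-\frac1{2b}\sum_{i\le t}\|g_i\|^2+\frac b2\|\Delta_{t+1}\|^2\ge b\|\Delta_{t+1}\|.$$
Thus $|h_{t+1}|\le GY_t/b$, and SGD has leverage $1/\sqrt T$.

### 2.3 Guarding an Algorithm

Any algorithm can be given a regret bound against a fixed pair of points $\pm w$. Its *guarded version* copies it until the first round $t$ in which some $g_t\in\mathcal G$ would make $R_t(w)$ or $R_t(-w)$ exceed $b/2$. We then say that the guard *fires*. Starting with that round, the guarded version runs projected online gradient descent on the segment $[-w,w]$, initialized at $0$.

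**Lemma 2.** *If $\sqrt T\max_{g\in\mathcal G}\langle g,w\rangle\le b/2$, the guarded version always satisfies $R_t(\pm w)\le b$.*

*Proof.* The regret before the guard fires is at most $b/2$. Afterwards, gradient descent with its standard constant step adds at most $\sqrt T\max_g\langle g,w\rangle$ on every prefix [16]. ∎

## 3 The Tinker Algorithm

Algorithm 1 divides the run into *trials*, during each of which the scale is constant. A trial ends in an *alarm* if the wealth grows by a factor $1+1/r$. It ends in a *pass* if its time runs out first. The parameters are
$$L=\lceil\log_2\rho\rceil+1,\qquad q_j=\lceil2(1+\kappa)^j\rceil,\qquad N_j=\prod_{i=0}^{j-1}q_i,\qquad r=\min\{j:N_j\ge L\},$$
$$\lambda=(1+1/r)(1+\kappa),\qquad A=r+\big\lceil9r^2\ln(162\lambda^r/\delta^2)\big\rceil,\qquad n_j=\Big\lfloor\frac{T}{3Aq_j}\Big\rfloor .$$

> **Algorithm 1: Tinker**
>
> **Input:** BASE, $T$, $b$, $s_{\min}$, $\rho$, $\delta$, and a leverage bound $\kappa$ (default $1$).
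>
> 1. Set $k\gets N_r$, $j\gets r-1$, $Y\gets2b$ and $\hat x\gets0$.
> 2. While $k>0$, fewer than $A$ alarms have occurred, and $Y\le18b\lambda^{r-1-j}/\delta$:
>    - Start a trial at *level* $k-N_j$: set $s\gets4As_{\min}2^{k-N_j}$ and $Y_{\rm start}\gets Y$.
>    - Continue the run with $s_t=s$, updating $Y\gets Y-h_t$, until $Y\ge(1+1/r)Y_{\rm start}$ or $n_j$ rounds have elapsed.
>    - **Alarm.** If $Y\ge(1+1/r)Y_{\rm start}$, set $j\gets\max(j-1,0)$.
>    - **Pass.** Otherwise, let $\hat x$ be the average of the $x_t$ in this trial. Set $k\gets k-N_j$, and then $j\gets\max\{i\le r-1:N_i\text{ divides }k\}$.
> 3. Return $\hat x$.

Each outcome of a trial carries information. When $s$ is far above $s_\star$, convexity makes $Y_t$ nearly a supermartingale, so an alarm suggests that $s$ is not too large. A pass of length $n$ yields a point with error about $(s+s_\star)Y/n$. We therefore want a long pass at a low level, obtained while $Y$ is still small.

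The two outcomes have different costs. A pass uses up time. An alarm may multiply $Y$ by about $1+\kappa$, which weakens every later guarantee because the base cannot be reset. If we aim at a price of $(1+\kappa)^r$, then after $i$ alarms we can afford about $(1+\kappa)^{r-i}$ passes. The product of these numbers is about $(1+\kappa)^{r^2/2}$, and it must cover $\log\rho$ levels. This suggests the price
$$\Gamma=\exp\sqrt{2\ell\ln(1+\kappa)},\qquad\text{where }\ell=\ln\ln\rho .$$

An alarm may also be pure luck, and for a general base no single alarm is reliable. The divisibility rule lets the search backtrack: when passes reach a level that once raised an alarm, a longer stride is restored.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\rho\ge16$ and $\delta\le1/2$. Suppose that BASE has leverage $\kappa$ and that $s_\star\in[s_{\min},\rho s_{\min}]$ is valid. Put*
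$$\Lambda=C\,\Gamma\,\ell^4\ln^3(\ell\Gamma/\delta).$$
*If $T\ge\Lambda$, then Tinker uses at most $T$ gradients and, with probability at least $1-\delta$,*
$$F(\hat x)-F(x_\star)\le\Lambda\,\varepsilon_\star .$$

The proof is in Appendix B.1. By Lemma 1, the default $\kappa=1$ is always allowed, and it gives $\Gamma=2^{\sqrt{2\log_2\ln\rho}}$. If $\kappa\le1/\ell$, as for SGD with $T\ge\ell^2$, then $\Gamma\le e^{\sqrt2}$.

### 3.1 Damping the Gradients

Small leverage can be imposed on any base.

**Corollary 1.** *Let $\rho\ge16$ and $\delta\le1/2$, and let BASE be any algorithm with a valid scale $s_\star\in[s_{\min},\rho s_{\min}]$. Run Tinker with $\kappa=1/\ell$ on the gradients $g_t/\ell$. For an absolute constant $C'$ and $T\ge C'\ell^4\ln^3(\ell/\delta)$, with probability at least $1-\delta$,*
$$F(\hat x)-F(x_\star)\le C'\ell^5\ln^3(\ell/\delta)\,\varepsilon_\star .$$

*Proof.* The new gradients lie in $\mathcal G/\ell\subseteq\mathcal G$. On this set $s_\star$ remains valid, and the leverage is $1/\ell$ by Lemma 1. Apply Theorem 1 to $F/\ell$. ∎

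A base is *scale-free* if multiplying all gradients by one positive constant leaves its iterates unchanged. Such a base cannot detect the damping, so it may be given the original gradients.

### 3.2 Bases Without a Regret Bound

The results also say something about an optimizer with no worst-case guarantee. Suppose that $s_\star\in[s_{\min},\rho s_{\min}]$ and that $w=x_\star/s_\star$ meets the condition of Lemma 2. Theorem 1 with $\kappa=1$, and Corollary 1, then apply to the guarded version of the optimizer. That version behaves exactly like the original until the guard fires.

So, with probability at least $1-\delta$, one of two things happens in the actual run. Either the error bound holds, or the optimizer comes within one step of exceeding regret $b/2$ on the gradients it received. The guard appears only in this argument and need not be implemented.

### 3.3 Runtime and Memory Cost

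Each round requires one gradient, one inner product and $O(d)$ further operations. Beyond the current iterate, Tinker stores two vectors: $\hat x$ and the running sum for the current trial. The choice of scale depends only on the scalars $h_t$.

## 4 Lower Bounds

### 4.1 Stochastic Gradients

The factor $\Gamma$ cannot be avoided in the protocol of Section 1. In the next theorem, the wrapper may be randomized and may use all past gradients and iterates. It knows $\mathcal G$ and all numerical inputs of Algorithm 1.

**Theorem 2.** *There are absolute constants $c,\rho_0>0$ with the following property. Let $\rho\ge\rho_0$, $\kappa\in[1/\ell,1]$ and $\delta\le1/40$, and let $T$ and $d$ be large enough in terms of these. For every wrapper there are a convex problem and a base of leverage $\kappa$, with a valid scale $s_\star\in[1,\rho]$, such that with probability greater than $\delta$,*
$$F(\hat x)-F(x_\star)\ge c\,\Gamma\,\ell^{-3}\,\varepsilon_\star .$$

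The proof is in Appendix B.2. Since $\ln\Gamma\le\sqrt{2\ell}$, Theorems 1 and 2 agree up to powers of $\ell$ and $\ln(1/\delta)$ throughout this range of $\kappa$. Up to those factors, Mechanic's scalar feedback is as useful as the full gradient. The theorem also shows that Corollary 1 fails for general bases if the gradients are passed on unchanged.

### 4.2 Adversarial Gradients

The analysis in [1] bounds the regret of the wrapped algorithm. For a general base, this route cannot improve on a constant scale by more than a constant factor.

**Theorem 3.** *Let $\rho\ge16$, $T\ge\rho^2$, $\mathcal G=[-1,1]$ and $b=2\sqrt T$. There is a base with $R_t(\pm1)\le b$ for which the following holds. If a possibly randomized wrapper satisfies*
$$\mathbb E\sum_{t=1}^Tg_t(x_t-u)\le\Lambda\,b\max(1,u)$$
*for $u\in\{0,\rho\}$ and every fixed gradient sequence, then $\Lambda\ge\rho/12$. The constant scale $s_t=\rho$ achieves $\Lambda=\rho$.*

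*Proof.* Let $m$ be the least integer with $(2^m-1)\sqrt T/2\ge T$. Then $2^m\le5\sqrt T$ and $m+1\le\sqrt T/2$. Consider the algorithm that plays $2^{t-2}\sqrt T/2$ for $2\le t\le m+1$, and $0$ otherwise. Let BASE be its guarded version for $w=1$.

The guard never fires on the sequence $g_t\equiv-1$. Indeed, the largest possible regret after round $t\le m+1$ is at most $\sqrt T/2+t\le b/2$. In later rounds it is at most $-T+T=0$.

On this sequence, put $V_t=\Lambda b+\sum_{i\le t}\mathbb Ex_i$. Changing $g_t$ to $+1$ and all later gradients to $0$ does not affect $x_1,\dots,x_t$. The hypothesis for $u=0$ therefore gives $\mathbb Ex_t\le V_{t-1}$, and so $V_t\le2V_{t-1}$. Only $m$ rounds have $\Delta_t\ne0$, so $V_T\le2^m\Lambda b\le10\Lambda T$. The hypothesis for $u=\rho$ now gives
$$\rho T-10\Lambda T\le2\Lambda\rho\sqrt T\le2\Lambda T.$$
Finally, the constant scale has regret $\rho R_T(u/\rho)\le\rho b$. ∎

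## 5 Conclusion

Rescaling the iterates of a single run is enough to tune any online learner on a stochastic convex problem. The price is below every power of $\log\rho$, and a constant damping of the gradients makes it doubly logarithmic. Two questions remain. What is the best exponent of $\log\log\rho$ in Corollary 1? Can the constant $b$ be replaced by a data-dependent regret bound at the same price?

## Appendix A: Limitations

Tinker needs the horizon, a range of scales and the number $b$, which plays the role of a known Lipschitz constant. It competes with the tuned *guarantee* of the base, which may be weaker than the actual performance of a tuned run. Its constants are large, and we report no experiments. Our upper bounds concern a new rule for choosing $s_t$, and do not analyze the particular update of [1].

The lower bounds use bases designed to be hard to tune. In Theorem 2, the oracle is unbiased and memoryless, but its noise depends on the query point.

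## Appendix B: Theoretical Analysis

### B.1 Proof of Theorem 1

We use two lemmas, proved after the theorem. The first describes one trial. Write $e_t=F(x_t)-F(x_\star)\ge0$.

**Lemma 3.** *Suppose a trial with scale $s$ occupies rounds $t_0+1,\dots,\tau$, and let $X=Y_\tau/Y_{t_0}$. Then $X\le\lambda$. Given the first $t_0$ rounds:*

*(a) if $s\ge3s_\star$, then $X$ has expectation at most $1+3s_\star/s$;*

*(b) for each integer $m\ge1$, the probability that $\sum_{t=t_0+1}^\tau e_t>16m(s+s_\star)Y_{t_0}$ is at most $2^{-m}$.*

The second describes the search, and holds for every sequence of outcomes.

**Lemma 4.** *Tinker makes at most $3Aq_{r-1}$ trials and uses at most $T$ rounds. Whenever its state between trials is $(k,j)$, at most $r-1-j$ of the completed trials had level below $k-1$.*

**Controlling the lucky alarms.** Let $k_\star=\lceil\log_2(s_\star/s_{\min})\rceil$, so that $0\le k_\star<N_r$. Call a trial *high* if its level is at least $k_\star$, and *low* otherwise. For trial $i$, let $X_i$ be its wealth ratio and let $\epsilon_i$ be $s_\star$ divided by its scale. The value of $\epsilon_i$, and whether the trial is high, are determined before it starts.

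A high trial at level $k_\star+v$ has $\epsilon_i\le2^{-v}/(4A)$. Passes have distinct levels, and there are at most $A$ alarms. Since $A\ge6$,
$$\sum_{i\text{ high}}\epsilon_i\le\frac{A+2}{4A}\le\frac13 .$$
After any number of trials, let $f$ count the alarms among the high trials, and put
$$\Pi=\prod_{i\text{ high}}X_i,\qquad D=\prod_{i\text{ high}}(1+3\epsilon_i)<3 .$$
By Lemma 3(a), $\Pi/D$ is a nonnegative supermartingale indexed by trials.

Let $\gamma=1/r$ and $\theta=(2+\gamma)/(2\sqrt{1+\gamma})$. Then $\theta^2\ge1+\gamma^2/8$, so $\ln\theta^2\ge1/(9r^2)$. The function $(1+X)/(2\sqrt X)$ is at least $1$ everywhere, and at least $\theta$ for $X\ge1+\gamma$. Hence
$$\sqrt{X_i}\;\theta^{\mathbf 1\{\text{trial }i\text{ is an alarm}\}}\le\frac{1+X_i}2 .$$
By Lemma 3(a) again, $\sqrt\Pi\,\theta^f/D$ is a nonnegative supermartingale.

Ville's inequality says that a nonnegative supermartingale started at $1$ reaches $3/\delta$ with probability at most $\delta/3$. Thus, with probability at least $1-2\delta/3$, after every trial,
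$$\Pi<9/\delta\qquad\text{and}\qquad\Pi\,\theta^{2f}<81/\delta^2. \tag{1}$$

**The search reaches a good level.** Assume (1), and suppose that the algorithm stops in state $(k,j)$ with $k>k_\star$. Every low trial had level below $k-1$, so Lemma 4 allows at most $r-1-j$ of them. Each multiplied the wealth by at most $\lambda$. Therefore
$$b\le Y\le2b\lambda^{r-1-j}\Pi .$$
By (1), the right side is less than $18b\lambda^{r-1-j}/\delta$. The same display gives $\Pi\ge\lambda^{-r}/2$, so (1) also yields
$$f<9r^2\ln(162\lambda^r/\delta^2).$$
The total number of alarms is then at most $f+r-1<A$. All three conditions of the loop still hold, which is a contradiction.

So the final state has $k\le k_\star<N_r$. In particular there was a pass, and the last pass used a scale $s\le4As_{\min}2^{k_\star}\le8As_\star$.

**The last pass is accurate.** Let $m=\lceil\log_2(9Aq_{r-1}/\delta)\rceil$. By Lemma 4 and a union bound, with probability at least $1-\delta/3$ no trial exceeds the threshold in Lemma 3(b). Assume this together with (1).

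Let $j$ be the index at the start of the last pass. That trial lasted $n_j\ge T/(6Aq_j)$ rounds, provided $T\ge3Aq_{r-1}$. It began with $Y\le18b\lambda^{r-1-j}/\delta$. Jensen's inequality gives
$$F(\hat x)-F(x_\star)\le16m\cdot9As_\star\cdot\frac{18b\lambda^{r-1-j}}\delta\cdot\frac{6Aq_j}T=O\big(mA^2(1+\kappa)^r\big)\,\varepsilon_\star ,$$
where we used $q_j\le3(1+\kappa)^j$ and $(1+1/r)^r\le e$.

**Size of the parameters.** We have $r\ge2$ and $\ln L\le\ell+1$. By the minimality of $r$,
$$L>N_{r-1}\ge2^{r-1}(1+\kappa)^{(r-1)(r-2)/2}.$$
It follows that $r=O(\ell)$ and $(r-2)\ln(1+\kappa)\le\sqrt{2(\ell+1)\ln(1+\kappa)}$. Thus $(1+\kappa)^r=O(\Gamma)$, and consequently
$$A=O\big(\ell^2\ln(\Gamma/\delta)\big),\qquad m=O\big(\ln(\ell\Gamma/\delta)\big).$$
For a large enough $C$, this gives the stated bound and shows that $T\ge\Lambda$ implies $T\ge3Aq_{r-1}$. ∎

**Proof of Lemma 3.** Before round $\tau$ the wealth is below $(1+1/r)Y_{t_0}$. The leverage bound therefore gives $Y_t\le\lambda Y_{t_0}\le4Y_{t_0}$ throughout the trial.

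Put $U_t=sY_t-s_\star Q_t$. During the trial, $U_{t-1}-U_t=\langle g_t,x_t-x_\star\rangle$, so convexity gives
$$0\le e_t\le\mathbb E_{t-1}[U_{t-1}-U_t]. \tag{2}$$
By Lemma 1, $(s-s_\star)Y_t\le U_t\le(s+s_\star)Y_t$. For $s\ge3s_\star$, optional stopping yields
$$\mathbb E_{t_0}X\le\frac{s+s_\star}{s-s_\star}\le1+\frac{3s_\star}s,$$
which is (a).

Part (b) follows the argument known as Khas'minskii's lemma. Let $c=8(s+s_\star)Y_{t_0}$, so that $|U_t|\le c/2$ during the trial. By (2), every stopping time $\sigma\in[t_0,\tau]$ satisfies
$$\mathbb E_\sigma\sum_{\sigma<t\le\tau}e_t\le c.$$
Let $S=\sum_{t_0<t\le\tau}e_t$ and fix $y\ge0$. Take $\sigma$ to be the last time in $[t_0,\tau]$ at which the partial sum is at most $y$. This is a stopping time, because $e_{t+1}$ is nonnegative and is determined at time $t$. Moreover, $\{S>y\}=\{\sigma<\tau\}$. Markov's inequality at time $\sigma$ gives
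$$\Pr(S>y+2c)\le\tfrac12\Pr(S>y).$$
Iterating from $y=0$ proves (b). ∎

**Proof of Lemma 4.** Both updates preserve the property that $N_j$ divides $k$. Hence levels are nonnegative, and a pass never lowers $j$.

Split the trials into stretches, ending a stretch at an alarm, at a pass that raises $j$, or at termination. The index starts at its maximum and falls by at most one per alarm. So it is raised at most $A$ times, and there are at most $2A+1\le3A$ stretches.

A stretch with index $j$ has at most $q_j$ trials. Indeed, within $q_j$ passes $k$ reaches a multiple of $N_{j+1}$, and then either $j$ rises or $k=0$. A stretch therefore uses at most $q_jn_j\le T/(3A)$ rounds. This proves the first sentence.

For the second, consider a completed trial made from state $(k',i)$ whose level $k'-N_i$ is below the current $k-1$. Since $k\le k'$, we have $i\ge1$. The trial was an alarm, as otherwise $k\le k'-N_i$. It therefore lowered the index to $i-1$.

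Every later pass landed strictly between $k'-N_i$ and $k'$, where there is no multiple of $N_i$. So the index has stayed below $i$ ever since. Thus $i>j$, and there is at most one such trial for each $i\in\{j+1,\dots,r-1\}$. ∎

### B.2 Proof of Theorem 2

As in [10], we use a family of problems with geometrically spaced minimizers. We arrange that the wrapper learns which problem it faces only through rare events that enrich the base. After a few of these, the base is rich enough to stop moving without violating its regret bound.

Throughout, $b=1$. The parameters below are separate from those of Algorithm 1.

**Parameters.** Put
$$\kappa'=\kappa(1-1/\ell),\qquad a=\ln(1+\kappa'),\qquad p=100\ell^2,\qquad H=\lfloor1/(40\delta)\rfloor .$$
Let $r$ be the largest nonnegative integer with
$$\Psi(r):=r\ln(p/\kappa')+ar(r+1)/2\le\ell-\ln\ell .$$
For $0\le j\le r$, define
$$H_j=He^{aj},\qquad c_j=\kappa'H_j,\qquad\mu=H_r,\qquad\nu=\frac{c_0}{16p},\qquad K_j=\frac{p\mu}{c_j}\ge1 .$$
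Finally, let $M=2+\mu/\nu=2+16K_0$, $n=\lfloor\ln\rho/\ln M\rfloor$ and $D_i=M^i$.

We need three estimates. Since $a\ge1/(4\ell)$ and $ar^2/2\le\ell$,
$$r\le3\ell,\qquad ar\le\sqrt{2\ell}. \tag{3}$$
Hence $\ln M=O(\sqrt\ell)$. Also $\prod_{j<r}K_j=e^{\Psi(r)}\le(\ln\rho)/\ell$. For large $\rho_0$, this gives
$$e\prod_{j<r}K_j\le n/16 . \tag{4}$$
By the maximality of $r$,
$$\ell-\ln\ell<\Psi(r+1)\le\frac{\big(ar+2a+\ln(p/\kappa')\big)^2}{2a}.$$
Concavity gives $a\ge(1-1/\ell)\ln(1+\kappa)$, so $\sqrt{2a(\ell-\ln\ell)}\ge\ln\Gamma-O(1)$. Using $p/\kappa'\le200\ell^3$ and $H\ge1/(80\delta)$, we obtain
$$\mu=\Omega\Big(\frac{\Gamma}{\delta\ell^3}\Big). \tag{5}$$

**The problems.** Label the coordinates $z,u_0,\dots,u_{r-1},v_1,\dots,v_J$, with basis vectors $\mathbf e_z,\mathbf e_{u_j},\mathbf e_{v_m}$. Let $\mathcal G$ be the centered box with the following half-widths:

- $\zeta=1/(4\lceil1/\kappa\rceil)$ in coordinate $z$;
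- $c_j$ in coordinate $u_j$;
- $\xi=1/(64\sqrt T)$ in each coordinate $v_m$.

For $1\le i\le n$ and $1\le m\le J$, problem $(i,m)$ has objective $F(x)=\phi_i(y(x))$, where
$$y(x)=x_{v_m}+p\sum_jx_{u_j},\qquad\phi_i(y)=\frac1T\max\{\mu(D_i-y),\ \nu(y-D_i)\}.$$
The point $x_\star=D_i\mathbf e_{v_m}$ is a minimizer. By the choice of $M$,
$$F(x)-F(x_\star)\ge\frac{\mu D_i}{2T}\qquad\text{unless }y(x)\in(D_i/2,\,D_{i+1}/2). \tag{6}$$

Call a query *left* if $y(x)<D_i$. The oracle uses the slope $-\mu/T$ of $\phi_i$ at left queries and the slope $\nu/T$ elsewhere. It draws the coordinates of $g$ independently, each with the mean prescribed by this subgradient.

Coordinate $u_j$ is *quiet* when $x$ is a multiple of $\mathbf e_{u_j}$, including when $x=0$. At a left query, a quiet coordinate equals $-c_j$ with probability $K_j/T$. At any other query it equals $+c_j$ with probability $p\nu/(Tc_j)$. Otherwise it is $0$.

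All remaining coordinates are *loud*: they take only their two extreme values. In particular, coordinate $z$ is always a fair sign times $\zeta$. All these distributions exist for large $T$.

**The base.** Write $P_t=-\sum_{t'\le t}h_{t'}$. The following *plan* depends on neither $i$ nor $m$.

1. Play $0$ in round $1$.
2. *Gamble* by playing $\mathbf e_z$ until $P_t$ equals $-1/4$ or $H$. In the second case, enter stage $0$.
3. In stage $j<r$, play $\mathbf e_{u_j}$. Remain there while $h_t=0$, and enter stage $j+1$ after a *gain* $h_t=-c_j$.

The plan plays $0$ forever once it loses the gamble or reaches stage $r$. It does the same if it sees $h_t\ne\pm\zeta$ during the gamble or $h_t\notin\{0,-c_j\}$ in stage $j$. We call $h_t=+c_j$ in stage $j$ a *loss*. Note that $P_{t-1}=H_j$ in every round of stage $j$.

The base for problem $(i,m)$ is the plan guarded for $w=\mathbf e_{v_m}$. By Lemma 2, $s_\star=D_i\in[1,\rho]$ is valid. In stage $j$ we have $|h_t|\le c_j\le\kappa Y_{t-1}$. In all other rounds, $|h_t|\le\max(\zeta,\xi)\le\kappa\le\kappa Y_{t-1}$. So the base has leverage $\kappa$.

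Let $\mathbb P_{i,m}$ be the law of the run with the *unguarded* plan. This run agrees with the real one whenever the guard does not fire. Its queries and output have no $v$-components, so their $y$-values do not depend on $m$.

**Step 1: the guard rarely fires.** The gamble is a symmetric random walk, won with probability $1/(4H+1)\ge8\delta$. Choose $T_0$, independent of $T$, such that the event $W$ of winning by round $T_0$ has probability at least $6\delta$. Take $T\ge T_0$ large enough that $\mu T_0/T+\xi\le1/8$.

Condition on all the $z$-signs, which determine $W$, and suppose that $W$ holds. We exclude three bad events.

- A loss occurs. This has probability at most $p\nu/c_0=1/16$.
- For some $j$, the number of left queries in stage $j$ exceeds $Tc_j/(2\ell\mu)$. Each left query ends the stage with probability $K_j/T$, so this number has mean at most $Tc_j/(p\mu)$. By Markov's inequality and (3), the event has probability at most $2\ell r/p\le1/16$.
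- The martingale part of $Q_t$ ever exceeds $1/8$ in absolute value. Its total variance is at most $T\xi^2$, so Kolmogorov's inequality bounds the probability by $1/64$.

Suppose that none of these occurs. The drift of $Q_t$ is $\mu/T$ at a left query and $-\nu/T$ otherwise. The largest regret against $\pm w$ that round $t$ could produce is at most
$$-P_{t-1}+\max_{g\in\mathcal G}\langle g,\Delta_t\rangle+|Q_{t-1}|+\xi . \tag{7}$$
Until the gamble ends, (7) is at most $1/4+1/4$. In stage $j$, we use $\sum_{j'\le j}c_{j'}\le2H_j-H$ and $\nu\le H/(2\ell)$ to get
$$|Q_{t-1}|+\xi\le\frac14+\nu+\frac1{2\ell}\sum_{j'\le j}c_{j'}\le\frac14+\frac{H_j}\ell .$$
Since $c_j\le(1-1/\ell)H_j$, expression (7) is then at most $1/4$. In stage $r$, we have $P_{t-1}=\mu$ and the total drift has magnitude at most $\mu$, so (7) is again at most $1/4$.

The guard therefore does not fire, and
$$\mathbb P_{i,m}(\text{a loss occurs or the guard fires}\mid W)\le9/64 . \tag{8}$$

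**Step 2: loud coordinates reveal almost nothing.** Let $\mathbb Q_i$ be the law of the unguarded run when every loud coordinate is given a fair sign. This law does not depend on $m$. We compare it with the average of the $\mathbb P_{i,m}$ by the standard second-moment method for mixtures [17].

The likelihood ratio $Z_m=d\mathbb P_{i,m}/d\mathbb Q_i$ is a product of factors $1+\beta\omega$, one for each round and loud coordinate. Here $\omega$ is the observed sign, and $\beta$ is its conditional mean under $\mathbb P_{i,m}$. We have $|\beta|\le K_0/T$ in the $u$-coordinates, $|\beta|\le64\mu/\sqrt T$ in coordinate $v_m$, and $\beta=0$ elsewhere. Conditioning round by round gives
$$\mathbb E_{\mathbb Q_i}[Z_mZ_{m'}]\le\exp\big(rK_0^2/T+(64\mu)^2\,\mathbf 1\{m=m'\}\big).$$
Consequently,
$$\chi^2\Big(\frac1J\sum_m\mathbb P_{i,m}\,\Big\|\,\mathbb Q_i\Big)\le e^{rK_0^2/T}\Big(1+\frac{e^{(64\mu)^2}}J\Big)-1 .$$
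For large $T$ and $J$, the two laws are within $\delta$ in total variation.

**Step 3: quiet coordinates reveal too little.** Let $S_i$ be the event that no loss occurs and $y(\hat x)\in(D_i/2,D_{i+1}/2)$. These events are disjoint.

Under $\mathbb Q_i$, draw three things in advance: the wrapper's random seed, all fair signs, and the values that unplayed quiet coordinates would take. The last are needed only when $x_t=0$, which is a left query in every problem. So none of these draws has a law depending on $i$.

Condition on these draws, with $W$ holding. A run with no loss is then determined by the list of rounds in which gains occur. A given list of length $k\le r$ has probability at most $\prod_{j<k}(K_j/T)$ under every $\mathbb Q_i$, and it belongs to at most one $S_i$. By (4),
$$\sum_{i=1}^n\mathbb Q_i(S_i\mid W)\le\sum_{k=0}^r\binom Tk\prod_{j<k}\frac{K_j}T\le e\prod_{j<r}K_j\le\frac n{16}. \tag{9}$$

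**Conclusion.** Choose $(i,m)$ uniformly at random. By Step 2 and (9), the probability of $W\cap S_i$ is at most $\Pr(W)/16+\delta$. Now consider the event that $W$ holds, no loss occurs, the guard does not fire, and $S_i$ fails. By (8), its probability is at least
$$\Big(1-\frac9{64}-\frac1{16}\Big)\Pr(W)-\delta>\delta .$$
The same is therefore true for some fixed problem $(i,m)$. On this event the real run equals the unguarded run, and (6) shows that its error is at least
$$\frac{\mu s_\star}{2T}=\frac{\mu\delta}2\,\varepsilon_\star .$$
The theorem follows from (5). ∎
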